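# Asymmetric Control Contraction Metrics Characterize Causal Exponential Tracking with Bounded, Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth, forward complete control-affine systems with linearly independent input vector fields and inputs confined to a compact convex set. We prove that some causal controller tracks every trajectory, saturated ones included, with a uniform exponential bound if and only if there is a smooth, uniformly bounded Finsler control contraction metric. The controller need not be continuous or have finite gain, and the metric recovers its rate and overshoot with arbitrarily small loss. The search for the dual metric is convex. Asymmetry is essential: for a centrally symmetric input set, a symmetric metric exists only if the system already contracts with its input held at the centre.

## I. Introduction

A Lyapunov method is most useful when its certificate exists whenever the control problem has a solution. For a single equilibrium, smooth certificates fail this test. Asymptotic controllability yields a continuous control Lyapunov function [1], but not always a smooth one [2].

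Control contraction metrics (CCMs), due to Manchester and Slotine [3], certify that *every* trajectory can be tracked. Building on Forni and Sepulchre [4], Chaffey and Manchester [5] extended CCMs from Riemannian to Finsler metrics. They observed that an asymmetric metric gives different responses in opposite directions, and they asked when the search for a non-Riemannian CCM is convex.

These results concern unbounded inputs. Actuator limits are usually handled by tightening the constraints on the target, so that some authority is reserved for feedback [6]. This excludes targets that saturate, such as time-optimal ones.

Much less is known about necessity than about sufficiency. Converse results cover feedback linearizable systems [3], or start from a differentiable closed loop and linearize it [7], [8]. They do not decide whether a discontinuous or rapidly oscillating controller can succeed where no metric exists.

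We give a necessary and sufficient condition for tracking under hard input constraints. For a forward complete system with independent input vector fields and a compact convex input set, any causal controller with a uniform exponential error bound produces a single smooth Finsler CCM. Conversely, such a metric produces a controller that respects the constraints. The condition is linear in the dual metric. For box or ball constraints, symmetric metrics certify only systems that need no feedback, so the asymmetry allowed in [5] is indispensable.

Several earlier ideas are related. For the Euclidean metric, our condition is an infinitesimal one-sided Lipschitz condition for a differential inclusion [9]. Directed distances serve as simulation functions in [10]. Blanchini and Miani [11] track references in constrained linear systems using a recentred gauge of an invariant set, which reappears in Example 3. Our proof borrows sup-convolution [12], Richberg's gluing argument [13] and the regularized maximum [14]. Its central step uses conservation of phase space volume to recover the contraction inequality where the controller cannot be linearized.

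Section II fixes notation. Section III introduces the constrained condition and states the equivalence. Section IV constructs a controller from a metric, Section V constructs a metric from a controller, and Section VI concludes.

## II. Notation and Preliminaries

Let $\mathcal M$ be a connected, complete Riemannian manifold of dimension $n$. Its norm $|\cdot|$ and distance $d$ measure the tracking error. We study

$$\dot x=f_u(x):=f(x)+B(x)u,\qquad u\in U\subset\mathbb R^m, \tag{1}$$

with differential dynamics $\dot\delta=A(x,u)\delta+B(x)\delta_u$, where $A=\partial f_u/\partial x$. Inputs are measurable and take values in $U$, both for the system and for its targets. We use two assumptions.

- **(A1)** $f$ and $B$ are smooth, $U$ is nonempty, compact and convex, and all solutions exist for all $t\ge0$.
- **(A2)** The columns of $B(x)$ are linearly independent at every $x$.

Under (A1), the states reachable from a compact set within a fixed time form a compact set. This follows from weak-* compactness of the inputs and continuous dependence.

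**Definition 1 (Stabilizability).** A *causal controller* assigns an input to each initial state $x(0)$ and target trajectory $(x^*,u^*)$. For a given initial state, targets that agree on $[0,t]$ must receive inputs that agree almost everywhere on $[0,t]$. No other regularity is required. For $C\ge1$ and $\lambda>0$, consider the bound

$$d(x^*(t),x(t))\le Ce^{-\lambda t}d_0,\qquad d_0=d(x^*(0),x(0)). \tag{2}$$

The controller achieves $(C,\lambda)$

- *globally* if (2) always holds;
- *locally on an open set* $\Omega$ if there is $r>0$ such that (2) holds whenever $d_0<r$ and $x^*([0,t])\subset\Omega$.

The system is *universally exponentially stabilizable* if some pair $(C,\lambda)$ is achieved globally.

**Definition 2 (Finsler structure).** A Finsler structure $F(x,\delta)$ is positively homogeneous of degree one in $\delta$. For $\delta\ne0$ it is smooth and positive, and $(F^2)_{\delta\delta}$ is positive definite. It is *symmetric* if $F(x,-\delta)=F(x,\delta)$.

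Covectors $p$ are rows, and $\zeta=(x,p)\in T^*\mathcal M$. The dual of $F$ is

$$G(x,p)=\max\{p\delta:F(x,\delta)\le1\}.$$

It has the same properties in $p$, and every function with those properties is the dual of a Finsler structure [15]. If $p=F_\delta(x,\delta)$, then

$$G=1,\qquad \delta=F\,G_p,\qquad F_x=-F\,G_x. \tag{3}$$

Define

$$H_u(\zeta)=pf_u(x),\qquad H=\min_{u\in U}H_u,\qquad U(\zeta)=\operatorname*{argmin}_{u\in U}\,pB(x)u.$$

The sets $U(\zeta)$ are compact and convex, and their graph is closed. The Poisson bracket is $\{G,\Phi\}=G_x\Phi_p-\Phi_xG_p$. Thus $\{G,H_u\}$ is the derivative of $G$ along the vector field

$$X_u:\qquad \dot x=f_u(x),\quad \dot p=-pA(x,u).$$

For a vector field $Z$ we write $\hat Z(x,p)=pZ(x)$.

Clarke's generalized gradient is denoted by $\partial G$. We use two standard facts.

- **(F1)** Let $G=\max_a g_a$ over a compact metric space, with $g_a$ and $dg_a$ jointly continuous. Then $G$ is locally Lipschitz, and $\partial G(\zeta)$ is the convex hull of the $dg_a(\zeta)$ for which $g_a(\zeta)=G(\zeta)$ [16, Th. 2.1].
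- **(F2)** If convex functions converge pointwise to a finite limit on an open convex set, their gradients converge wherever all of them and the limit are differentiable [17, Th. 24.5]. The same holds for *uniformly semiconvex* functions, which become convex on adding a common quadratic.

## III. Contraction of Systems with Bounded Inputs

Let $p=F_\delta(x,\delta)$. By (3), the differential dynamics give

$$\dot F=F_xf_u+pA\delta+pB\delta_u=-F\{G,H_u\}+pB\delta_u. \tag{4}$$

If $u\in U(x,p)$, then every admissible variation of $u$ has $pB\delta_u\ge0$. Feedback cannot help at such a point, so $F$ must decrease without it.

**Definition 3 (Constrained CCM).** Let $K\subset\mathcal M$ be closed. A Finsler structure defined near $K$ is a *CCM on $K$ with rate $\lambda>0$ and distortion $C$* if, for all $x\in K$ and $\delta\neq0$, we have $|\delta|/C\le F\le|\delta|$ and

$$u\in U(x,F_\delta)\implies F_xf_u+F_\delta A\delta<-\lambda F. \tag{5}$$

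If $U$ were $\mathbb R^m$, the premise would read $F_\delta B=0$, as in [5]. For compact $K$, the bounds on $F$ hold for some $C$ after rescaling.

**Proposition 1.** *$F$ is a CCM on $K$ with rate $\lambda$ and distortion $C$ if and only if its dual satisfies*

$$|p|\le G\le C|p|,\qquad \{G,H_u\}>\lambda G \tag{6}$$

*for all $x\in K$, $p\ne0$ and $u\in U(x,p)$. The set of such duals is convex.*

*Proof.* The equivalence follows from (4) and homogeneity. The set of triples $(x,p,u)$ on which (6) is imposed does not depend on $G$, and the inequalities are affine in $G$. The remaining requirements are smoothness, homogeneity and positivity of $G_{pp}$ on directions not parallel to $p$. These are preserved by convex combinations. ∎

This extends the convexity of the search for an inverse Riemannian metric [3].

**Proposition 2.** *Let $U$ be centrally symmetric about $u_0$. If a symmetric $F$ is a CCM on $K$, then the inequality in (5) holds with $u=u_0$ for all $x\in K$ and all $\delta\ne0$. In particular, every equilibrium of $f_{u_0}$ in $K$ has a Hurwitz Jacobian.*

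*Proof.* Both $G$ and $\{G,H_u\}$ are even in $p$. If $u\in U(x,p)$, then $2u_0-u\in U(x,-p)$. Hence $\{G,H_v\}>\lambda G$ at $(x,p)$ for both $v=u$ and $v=2u_0-u$. Average these inequalities and apply (4). At an equilibrium $x$, the function $F(x,\cdot)$ is then a strict Lyapunov function for the linearization. ∎

Our main result is that nothing is lost once asymmetry is allowed.

**Theorem 1.** *Assume (A1) and (A2), and let $C\ge1$ and $\lambda>0$. The following are equivalent.*

1. *Every $(C',\lambda')$ with $C'>C$ and $0<\lambda'<\lambda$ is achieved locally on $\mathcal M$ by some causal controller.*
2. *Every such pair is achieved globally by some causal controller.*
3. *For every such pair there is a CCM on $\mathcal M$ with rate $\lambda'$ and distortion $C'$.*

*In particular, (1) is universally exponentially stabilizable if and only if it has a CCM on $\mathcal M$.*

Clearly 2 implies 1. The other two implications are the cases $K=\mathcal M$ of Theorems 2 and 3 below.

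## IV. Control Synthesis

**Theorem 2.** *Assume (A1), and let $F$ be a CCM on $K$ with rate $\lambda$ and distortion $C$. There is a causal controller that achieves $(C,\lambda)$*

- *globally, if $K=\mathcal M$;*
- *locally on $\{x:d(x,\mathcal M\setminus K)>a\}$, for every $a>0$.*

*If $K$ is compact, then under the same conditions $|u(t)-u^*(t)|\le c_0e^{-\lambda t}d_0$ for a constant $c_0$.*

### A. Control Construction

Take $\zeta$ over $K$ with $G(\zeta)=1$, and choose $v\in U(\zeta)$. The function $u\mapsto pB(u-v)$ is nonnegative on $U$ and vanishes exactly on $U(\zeta)$. By (6) and compactness, there is $\kappa>0$ with

$$\{G,H_u\}+\kappa\,pB(u-v)>\lambda\qquad\text{for all }u\in U. \tag{7}$$

The same $\kappa$ and $v$ work near $\zeta$. Choose smooth functions $\psi_i\ge0$ on $\{G=1\}$ that sum to one over $K$, with compact supports that are locally finite over $\mathcal M$. Choose them so that (7) holds on the support of $\psi_i$ with constants $\kappa_i,v_i$. Set

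$$\alpha_i(x,\delta)=\kappa_iF(x,\delta)\,\psi_i(x,F_\delta),\qquad k_\delta(x,\delta,u)=\sum_i\alpha_i(x,\delta)(v_i-u).$$

Extended by zero, the $\alpha_i$ are nonnegative, locally Lipschitz and positively homogeneous in $\delta$.

We integrate this differential feedback along a moving path, as in [3], [5].

1. Let $c(0,s)$, $s\in[0,1]$, be a shortest Riemannian geodesic from $x^*(0)$ to $x(0)$.
2. Evolve the path by
$$u_s=k_\delta(c,c_s,u),\quad u(t,0)=u^*(t),\qquad c_t=f(c)+B(c)u. \tag{8}$$
3. Apply the input $u(t,1)$.

*Proof of Theorem 2.* The first equation in (8) is linear in $u$. Its solution is a convex combination of $u^*(t)$ and the $v_i$, so it exists on $[0,1]$ and lies in $U$.

Embed $\mathcal M$ as a closed submanifold of a Euclidean space and extend $f$, $B$ and the $\alpha_i$. The map $(c,u^*)\mapsto f(c)+B(c)u$ is Lipschitz from bounded subsets of $C^1[0,1]\times U$ into $C^1[0,1]$. Hence (8) has a unique local solution, which depends causally on $u^*$.

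Each $c(\cdot,s)$ solves (1), so on bounded time intervals the paths stay in a compact subset of $\mathcal M$. There $|\partial_tc_s|$ is at most a constant times $|c_s|$. The solution therefore exists for all time, with $c(t,0)=x^*(t)$ and $c(t,1)=x(t)$.

While the path is in $K$, (4) and (7) give $\partial_tF(c,c_s)\le-\lambda F(c,c_s)$ almost everywhere. Thus

$$d(x^*(t),x(t))\le\int_0^1|c_s|\,ds\le C\int_0^1F(c,c_s)\,ds\le Ce^{-\lambda t}d_0.$$

This proves the global claim. For the local claim take $d_0<a/C$. The same estimate then prevents the path from reaching the boundary of $K$. Finally, $|k_\delta|\le c_0F$ over a compact $K$, and integration in $s$ bounds $|u-u^*|$. ∎

**Remark 1.** The bounded ratio hypothesis of [5], [18] is not needed. When $K=\mathcal M$, the sampled data scheme of [5] also carries over. At isolated sample times, the path may be replaced by any $C^1$ path from $x^*$ to $x$ of no greater $F$-length.

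**Example 1.** Consider the pendulum of [5], $\dot\theta=-\sin\theta+u$, now with $|u|\le R$ and $K=[0,\pi]\subset\mathbb R$. By Proposition 2, the upright equilibrium rules out a symmetric CCM for every finite $R$.

Write $G=a_\pm(\theta)|p|$ for $\pm p>0$, and put $g_\pm=-\sin\theta\mp R$. The contraction inequality becomes

$$(\log a_\pm)'\,g_\pm>\lambda+g_\pm'.$$

For $R>1$, neither $g_\pm$ vanishes, so this is solvable. For $R\le1$, it fails at a zero of $g_-$ in $[\pi/2,\pi]$. A CCM exists exactly when $R>1$.

**Example 2.** Let $\dot x=f(x)+u$ on $\mathbb R^n$, with $|u|\le R$. Suppose $A=f_x$ is bounded and $A+A^{\mathsf T}\preceq-2aI$ outside a compact set, where $a>0$. Inside that set the drift may be multistable or chaotic. Take

$$G=|p|-pw(x),\qquad w=\varepsilon x/\sqrt{1+|x|^2},\qquad 0<\varepsilon<1.$$

For $|p|=1$ and the minimizer $u=-Rp^{\mathsf T}$,

$$\{G,H_u\}=R\,pw_xp^{\mathsf T}-pAp^{\mathsf T}+p(Aw-w_xf).$$

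Here $w_x\succ0$, and the last term is uniformly $O(\varepsilon)$. Choosing $\varepsilon$ small and then $R$ large makes the sum at least $a/2$ everywhere. The system is then universally exponentially stabilizable.

**Example 3.** Let $\dot x=Ax+Bu$ with $|u|\le1$. Suppose $W\succ0$, $W\succeq BB^{\mathsf T}$ and $AW+WA^{\mathsf T}\prec BB^{\mathsf T}$. The function $G=\sqrt{pWp^{\mathsf T}}-px$ is dual to the Funk metric of the ellipsoid $x^{\mathsf T}W^{-1}x<1$, which is a recentred gauge as in [11]. For $u\in U(\zeta)$,

$$\{G,H_u\}=|pB|-\frac{pAWp^{\mathsf T}}{\sqrt{pWp^{\mathsf T}}}>0.$$

This gives a CCM on each compact subset of the ellipsoid. If $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part, the low-gain Riccati equation supplies arbitrarily large such $W$ [19]. A saturated chain of integrators thus has a CCM on every compact set. It has no symmetric CCM on any set containing the origin.

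## V. Metric Synthesis

**Theorem 3.** *Assume (A1) and (A2), and suppose a causal controller achieves $(C,\lambda)$ locally on an open set $\Omega$. Let $K\subset\Omega$ be closed in $\mathcal M$, and let $C'>C$ and $0<\lambda'<\lambda$. Then there is a CCM on $K$ with rate $\lambda'$ and distortion $C'$.*

**Remark 2.** One cannot prove this by linearizing the controller about each target. Consider

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1u_2-x_2u_1,\qquad |u|\le1.$$

A circle of radius $\varepsilon$ in $(x_1,x_2)$ takes time $2\pi\varepsilon$ and changes $x_3$ by $\pm2\pi\varepsilon^2$. The origin can therefore be reached from distance $\varepsilon$ in bounded time, with error $O(\varepsilon)$ throughout. Yet the linearization there is not stabilizable. The proof must show that such manoeuvres cannot replace contraction when all targets have to be tracked.

### A. Metric Construction

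We first build a nonsmooth dual metric from the errors that the controller produces. Fix $\mu\in(\lambda',\lambda)$, and then $\gamma>0$ and $T>0$, such that

$$\mu-\lambda'>3\gamma,\qquad (1+\gamma)\big((1+\gamma)C+\gamma\big)+\gamma\le C',\qquad (1+\gamma)Ce^{(\mu-\lambda)T}<\tfrac12. \tag{9}$$

For $x$ near $y$, let $P:T_y\mathcal M\to T_x\mathcal M$ be parallel transport. By (A2), $B$ has a smooth left inverse $B^+$. The map $\Pi(x,y)=P+(B(x)-PB(y))B^+(y)$ satisfies

$$\Pi(y,y)=I,\qquad \Pi(x,y)B(y)=B(x). \tag{10}$$

Suppose $(x,p)$ follows $X_u$, while $\dot y=f_u(y)$ and $\dot w=A(y,u)w$. Then

$$\frac{d}{dt}\,p\Pi(x,y)w=pR_u(x,y)w$$

for a smooth $R_u$. It vanishes when $x=y$, since $pw$ is then conserved.

Let $D_j$ be the closed ball of radius $j$ about a fixed point, and let $D_j'$ be the compact set reachable from $D_j$ within time $T$. Choose nondecreasing $\ell_j\ge0$ and nonincreasing $r_j\in(0,1]$ so that the following hold for $y\in D_j'$, $d(x,y)\le2r_j$ and $u\in U$.

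- **(a)** $\Pi$ and $d^2$ are smooth, $\|\Pi\|\le1+\gamma$, and $C\|R_u\|\le\gamma$.
- **(b)** When $x$ and $y$ both follow $f_u$, we have $\frac{d}{dt}d(x,y)^2\le2\ell_jd(x,y)^2$.
- **(c)** If $x\in K$, then $y\in\Omega$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For $t\in[0,T]$, $y\in D_j'$ and $w\in T_y\mathcal M$, define the smooth vector field

$$Z_{j,t,y,w}(x)=e^{\mu t}\,\chi\!\left(\frac{e^{2\ell_j(T-t)}d(x,y)^2}{r_j^2}\right)\Pi(x,y)w. \tag{11}$$

It is supported within distance $r_j$ of $y$.

Let $0<\varepsilon<r$. Call $(j,t,y,w)$ a *record at scale $\varepsilon$* if $0\le t\le T$, $|w|\le Ce^{-\lambda t}$, and some run of the controller with $d_0\le\varepsilon$ has these properties:

- the target visits $D_j$ during $[0,t]$, and stays in $\Omega$ on that interval unless $t=0$;
- at time $t$, the target is at $y$ and the controlled state is at $\exp_y(\varepsilon w)$.

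Let $G_\varepsilon$ be the supremum of $\hat Z_{j,t,y,w}$ over all records. The records with $t=0$, together with (a), give

$$|p|\le G_\varepsilon\le(1+\gamma)C|p|. \tag{12}$$

Over $D_i$, only indices $j\le i+1$ matter. Indeed, a contributing record has $y\in D_{i+1}$. A larger index can then be replaced by $i+1$ without decreasing the scalar weight in (11). It follows that the $G_\varepsilon$ are uniformly semiconvex in a coordinate neighbourhood of each point.

For each $j$, the records lie in a compact set independent of $\varepsilon$. By a diagonal argument, choose $\varepsilon_k\to0$ so that their closures converge in the Hausdorff metric for every $j$. Let $G_0$ be the supremum of $\hat Z_{j,t,y,w}$ over the limit sets. Then $G_{\varepsilon_k}\to G_0$ locally uniformly. The function $G_0$ satisfies (12), and locally it is a maximum to which (F1) applies.

The controller will give us the contraction inequality for $G_0$ only at almost every point. The next lemma recovers it at the remaining points, including those with $pB=0$.

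**Lemma 1.** *Let $G$ be Lipschitz near $\zeta_0$, and suppose $\{G,H\}\ge\nu G$ almost everywhere there. Then some $\xi\in\partial G(\zeta_0)$ satisfies*

$$\xi X_u(\zeta_0)\ge\nu G(\zeta_0)\qquad\text{for all }u\in U(\zeta_0).$$

*Proof.* Work in canonical coordinates. Fix $u\in U(\zeta_0)$, and for small $a>0$ set

$$\Phi=H_u-H+|\zeta-\zeta_0|^2,\qquad S_a=\{\Phi<a\}.$$

The function $H_u-H$ is nonnegative and vanishes at $\zeta_0$. Hence $S_a$ is an open neighbourhood of $\zeta_0$ contained in the ball of radius $\sqrt a$.

The Poisson bracket of two Lipschitz functions has integral zero if one has compact support. This follows by mollifying the other and integrating by parts. Applying it to $G$ and $\max(a-\Phi,0)$ gives $\int_{S_a}\{G,\Phi\}=0$. Therefore

$$\frac1{|S_a|}\int_{S_a}\{G,H_u\}=\frac1{|S_a|}\int_{S_a}\{G,H\}+O(\sqrt a)\ge\nu G(\zeta_0)-O(\sqrt a).$$

As $a\to0$, the means of $dG$ over $S_a$ have an accumulation point $\xi_u\in\partial G(\zeta_0)$. It satisfies $\xi_uX_u(\zeta_0)\ge\nu G(\zeta_0)$.

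The function $(\xi,u)\mapsto\xi X_u(\zeta_0)$ is affine in each variable, and both $\partial G(\zeta_0)$ and $U(\zeta_0)$ are compact and convex. The minimax theorem gives one $\xi$ that works for every $u$. ∎

*Proof of Theorem 3.*

**Step 1: the inequality almost everywhere.** Fix $x_0\in K$, with $x_0$ interior to $D_i$. Consider $\zeta=(x,p)$ with $p\ne0$, $x$ interior to $D_i$ and $d(x,x_0)<r_{i+1}$. Fix $u\in U$. Take $\varepsilon$ so small that $C\varepsilon$ is below the injectivity radius on $D_{i+1}'$.

Take a record with $j\le i+1$ and $\hat Z_{j,t,y,w}(\zeta)\ge|p|/2$. By (9), $t$ is bounded away from $T$. By (c), $y$ lies in the compact set

$$\{y\in D_j':d(y,K)\le2r_j\}\subset\Omega.$$

Continue its target after time $t$ with the constant input $u$. By causality, the run up to time $t$ is unchanged. We obtain records $(j,t+s,y(s),w(s))$ for $s$ in an interval whose length does not depend on the chosen record.

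Let $z(s)$ and $v(s)$ be the controlled state and its input. In coordinates, $\exp_y^{-1}z$ equals $z-y$ plus a smooth function vanishing to second order on the diagonal. Differentiating $\varepsilon w=\exp_y^{-1}z$ gives

$$\dot w=A(y,u)w+\varepsilon^{-1}B(y)(v-u)+O(|v-u|+\varepsilon), \tag{13}$$

with a constant independent of $\varepsilon$ and the record. The term $O(|v-u|)$ accounts for the manoeuvres of Remark 2.

Let $\zeta(s)$ follow $X_u$ from $\zeta$, and put

$$\Psi(s)=\hat Z_{j,t+s,y(s),w(s)}(\zeta(s))\le G_\varepsilon(\zeta(s)).$$

Let $\beta(s)$ be the scalar weight in (11). While $\Psi>0$, property (b) gives $\dot\beta\ge\mu\beta$. Also $\beta\le e^{\mu T}$ and $\beta|w|\le C$. Using (a), (10) and (13), we obtain for almost every such $s$

$$\dot\Psi\ge\mu\Psi-\gamma|p(s)|-e^{\mu T}\omega_\varepsilon(\zeta(s),u), \tag{14}$$

where, for a constant $c$ independent of $\varepsilon$ and the record,

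$$\omega_\varepsilon(\zeta,u)=c\varepsilon+\max_{v\in U}\Big(c|v-u|-\varepsilon^{-1}pB(x)(v-u)\Big)\ge0.$$

For fixed $\varepsilon$, the last two terms of (14) are continuous in $s$ and independent of the record. In particular, $\Psi$ stays positive for a uniform time. Integrate (14), take the supremum over records, and let $s\downarrow0$. If $G_\varepsilon$ is differentiable at $\zeta$, this and (12) yield

$$\{G_\varepsilon,H_u\}\ge(\mu-\gamma)G_\varepsilon-e^{\mu T}\omega_\varepsilon(\zeta,u). \tag{15}$$

Suppose $U(\zeta)=\{u\}$. Then $pB(v-u)$ is nonnegative on $U$, and has a positive lower bound outside any neighbourhood of $u$. Hence $\omega_\varepsilon(\zeta,u)\to0$ as $\varepsilon\to0$.

The set $U(\zeta)$ is a singleton exactly when the concave function $h\mapsto\min_{v\in U}hv$ is differentiable at $h=pB(x)$. By (A2), the map $p\mapsto pB(x)$ is onto, so this holds for almost every $\zeta$. At such points $dH=dH_u$. Passing to the limit in (15) with (F2), we conclude that

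$$\{G_0,H\}\ge(\mu-\gamma)G_0 \tag{16}$$

almost everywhere over a neighbourhood of $K$.

**Step 2: a supporting vector field at every point.** Choose a smooth function $0<\eta\le\gamma$ on $\mathcal M$ such that $N=\eta(x)|p|$ satisfies

$$|\{N,H_u\}|+\lambda'N\le\gamma|p|\qquad\text{for all }u\in U. \tag{17}$$

For this, sum a compactly supported partition of unity with sufficiently small positive coefficients. Put $G_1=G_0+N$, and let $\Sigma=\{|p|=1\}\subset T^*\mathcal M$.

Call $\zeta=(x,p)\in\Sigma$ *good* for a vector field $Y$ if either $x\notin K$ or

$$\{\hat Y,H_u\}(\zeta)-\lambda'\hat Y(\zeta)>\gamma\qquad\text{for all }u\in U(\zeta). \tag{18}$$

The good points form an open set, because $K$ and the graph of $U(\cdot)$ are closed.

Fix $\zeta_0=(x_0,p_0)\in\Sigma$. If $x_0\in K$, apply Lemma 1 to (16). By (F1), the resulting $\xi$ equals $d\hat Z(\zeta_0)$, where $Z$ is a finite convex combination of fields attaining the maximum that defines $G_0(\zeta_0)$. If $x_0\notin K$, let $Z$ be any maximizing field. In both cases $\hat Z\le G_0$, with equality at $\zeta_0$.

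Choose a smooth vector field $W$ supported within distance one of $x_0$, with $p_0W(x_0)=|W(x_0)|=\eta(x_0)$ and $|W|<\eta$ elsewhere. Then $\hat W\le N$, with equality on $\Sigma$ only at $\zeta_0$. In particular, $d\hat W(\zeta_0)=dN(\zeta_0)$.

The field $Y=Z+W$ is supported within distance two of $x_0$. It satisfies $\hat Y\le G_1$, with equality on $\Sigma$ only at $\zeta_0$. That point is good: if $x_0\in K$, the left side of (18) is at least

$$(\mu-\gamma-\lambda')G_0(\zeta_0)-\gamma>\gamma.$$

The compact sets $\Sigma\cap\{(1+\rho)\hat Y\ge G_1\}$ decrease to $\{\zeta_0\}$ as $\rho\downarrow0$. We may therefore fix $\rho\in(0,\gamma)$ such that this set contains only good points.

**Step 3: gluing.** As $\zeta_0$ varies, the open sets $\{(1+\rho/2)\hat Y>G_1\}$ cover $\Sigma$. Over $D_1$, and over each closed shell between $D_i$ and $D_{i+1}$, choose finitely many that cover, with base points in that ball or shell. This gives a family $(Y_k,\rho_k)$ with locally finite supports.

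Let $\tau_k$ be independent random variables with smooth densities supported in $(1+\rho_k/2,\,1+\rho_k)$. Define

$$\bar G=\mathbb E\max_k\tau_k\hat Y_k,\qquad G=\bar G+N.$$

For $p\neq0$, the maximum always exceeds $G_1$ and is at most $(1+\gamma)G_1$. So $|p|\le G\le C'|p|$, by (9) and (12).

The function $\bar G$ is convex and positively homogeneous in $p$. Near any $\zeta$ with $p\ne0$, only the finitely many indices with $\hat Y_k(\zeta)>0$ can attain the maximum. The substitution $\sigma_k=\tau_k\hat Y_k$ moves all dependence on $\zeta$ into smooth densities, so $\bar G$ is smooth there. Adding $N$ makes $G_{pp}$ positive on directions not parallel to $p$. Thus $G$ is the dual of a Finsler structure.

Finally, fix $\zeta\in\Sigma$ over $K$ and $u\in U(\zeta)$. Almost surely the maximizing index $k$ is unique. It satisfies $(1+\rho_k)\hat Y_k\ge G_1$ at $\zeta$, so $\zeta$ is good for $Y_k$. Differentiating under the expectation, and using $\tau_k>1$, gives

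$$\{\bar G,H_u\}-\lambda'\bar G>\gamma.$$

By (17), $\{G,H_u\}>\lambda'G$. Proposition 1 completes the proof. ∎

### B. Consequences on Compact Sets

**Corollary 1.** *Assume (A1) and (A2), and let $K$ be compact. Some causal controller achieves an exponential bound locally on a neighbourhood of $K$ if and only if there is a CCM on $K$. In that case:*

1. *The controller can be chosen so that also $|u-u^*|\le c_0e^{-\lambda t}d_0$.*
2. *Among systems satisfying (A1), the property persists under changes of $f$ and $B$ that are $C^1$-small near $K$, and under Hausdorff-small changes of $U$.*
3. *Every solution of $\dot\zeta=X_{u(t)}(\zeta)$ over $K$ with $u(t)\in U(\zeta(t))$ satisfies $|p(t)|\ge C^{-1}e^{\lambda t}|p(0)|$.*

*Here $\lambda$ and $C$ are the rate and distortion of the CCM.*

*Proof.* Necessity is Theorem 3. The strict inequality in (6) is imposed on a compact set when $|p|=1$, and limits of minimizers are minimizers. It therefore persists on a compact neighbourhood of $K$, and under the stated perturbations. After rescaling $F$, Theorem 2 gives sufficiency and items 1 and 2. Item 3 follows by integrating (6). ∎

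In Remark 2, the constant covector $dx_3$ at the origin, with $u=0$, violates item 3. Although the origin can be reached, no causal controller satisfies (2) for all targets near it. Similarly, the threshold $R>1$ in Example 1 is exact among all causal controllers.

**Example 4.** Convexity of $G$ in $p$ can itself limit the rate. Let $\dot x=u$ on $\mathbb R^n$, where $U=-U$ is a smooth, strictly convex body. Write $u(p)$ for the minimizer and $b=\max_U|u|$. Suppose no shadow boundary $\{u(p):p\ne0,\ pw=0\}$, with $w\neq0$, lies in a hyperplane. Such bodies exist for $n\ge3$: a flat shadow boundary gives a norm-one projection onto a hyperplane, and an open dense set of norms has none [20].

For unit vectors $w$ and $\nu$, there is a unit $p$ with $pw>0$ and $\nu^{\mathsf T}u(p)<0$. Otherwise continuity and $u(-p)=-u(p)$ would put a shadow boundary in $\nu^\perp$. By compactness, both inequalities can be met with a uniform margin $a>0$.

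Let $G$ be dual to a CCM with rate $\lambda$ on the unit ball. Let its maximum $G_{\max}$ over $|x|\le1$, $|p|=1$ be attained at $(x,p_0)$. Choose $p$ as above for $w=p_0^{\mathsf T}$ and $\nu=x/|x|$, with $\nu$ arbitrary if $x=0$. Since $G_p(x,p_0)=G_{\max}p_0^{\mathsf T}$, convexity gives $G(x,p)\ge aG_{\max}$.

The segment $x+su(p)$, $0\le s\le a/b^2$, stays in the ball, and $G(\cdot,p)$ grows along it at rate at least $\lambda$. Hence

$$\lambda\le\frac{b^2}{a}\log\frac1a.$$

By Theorem 3, no causal controller achieves a higher rate on a neighbourhood of the ball, whatever overshoot is allowed. This holds even though the system is a fully actuated integrator.

## VI. Conclusions

For smooth, forward complete systems with independent inputs in a compact convex set, Finsler CCMs characterize causal exponential tracking of all trajectories. The achievable rates and overshoots are determined, up to arbitrarily small loss, by a convex problem for one smooth dual metric. For centrally symmetric input sets, this metric must be asymmetric unless the system contracts without feedback.

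The converse does not cover dependent input vector fields, controllers with preview of the target, or convergence that is only asymptotic. The convex problem is infinite dimensional, and we give no bound on the complexity of a metric that comes close to the optimal rate.

## References

[1] E. D. Sontag, "A Lyapunov-like characterization of asymptotic controllability," *SIAM J. Control Optim.*, vol. 21, 1983.

[2] F. H. Clarke, Yu. S. Ledyaev and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, vol. 149, 1998.

[3] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] F. Forni and R. Sepulchre, "A differential Lyapunov framework for contraction analysis," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] T. L. Chaffey and I. R. Manchester, "Control contraction metrics on Finsler manifolds," arXiv:1803.01034, 2018.

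[6] S. Singh, A. Majumdar, J.-J. Slotine and M. Pavone, "Robust online motion planning via contraction theory and convex optimization," in *Proc. IEEE ICRA*, 2017.

[7] V. Andrieu, B. Jayawardhana and L. Praly, "Transverse exponential stability and applications," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[8] B. Yi, R. Wang and I. R. Manchester, "On necessary conditions of tracking control for nonlinear systems via contraction analysis," arXiv:2009.08662, 2020.

[9] T. Donchev and E. Farkhi, "Stability and Euler approximation of one-sided Lipschitz differential inclusions," *SIAM J. Control Optim.*, vol. 36, 1998.

[10] A. Girard and G. J. Pappas, "Approximation metrics for discrete and continuous systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[11] F. Blanchini and S. Miani, "Any domain of attraction for a linear constrained system is a tracking domain of attraction," *SIAM J. Control Optim.*, vol. 38, 2000.

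[12] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[13] R. Richberg, "Stetige streng pseudokonvexe Funktionen," *Math. Ann.*, vol. 175, 1968.

[14] J.-P. Demailly, *Complex Analytic and Differential Geometry*, Ch. I, §5, 2012.

[15] D. Bao, S.-S. Chern and Z. Shen, *An Introduction to Riemann–Finsler Geometry*. Springer, 2000.

[16] F. H. Clarke, "Generalized gradients and applications," *Trans. Amer. Math. Soc.*, vol. 205, 1975.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[18] I. R. Manchester and T. L. Chaffey, "An amendment to 'Control contraction metrics: Convex and intrinsic criteria for nonlinear feedback design'," arXiv:1711.08128, 2017.

[19] Z. Lin, *Low Gain Feedback*. Springer, 1999.

[20] A. P. Bosznay and B. M. Garay, "On norms of projections," *Acta Sci. Math. (Szeged)*, vol. 50, 1986.
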